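# Lower Bounds for Inverse Network Flow Problems under the $L_p$ Norms, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In inverse optimization we are given a cost vector $c$ and a feasible solution $x^0$, and we seek the cost vector $d$ nearest to $c$, in some $L_p$ norm, under which $x^0$ is optimal. For $p=1$ and $p=\infty$, Ahuja and Orlin reduced the inverse shortest path, assignment, minimum cut and minimum cost flow problems to one, or logarithmically many, ordinary network problems. We show that these two norms are exceptional. For every fixed $p$ with $1<p<\infty$, and for each of the four problems, it is P-hard to decide whether the optimal solution changes a given arc. This holds with unit weights, bounded degrees and 0-1 data; the change in question may be exponentially small. Consequently, unless NC = P, the inverse shortest path problem can be solved in NC to any prescribed number of bits if and only if $p=1$ or $p=\infty$.

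We also prove an unconditional bound in a query model. In each round, an algorithm poses polynomially many sign tests, shortest path problems and minimum mean cycle problems, of polynomial size and with data of polynomial degree in $c$. A constant number of rounds solves the inverse shortest path problem for $p=1$ and $p=\infty$. For every other fixed $p$, networks with $n$ nodes and $O(n)$-bit costs require $\Omega(n/\log^2 n)$ rounds.

## 1. INTRODUCTION

Let $x^0$ be a feasible solution of a minimization problem with cost vector $c$. The inverse problem under the $L_p$ norm asks for a vector $d$ that makes $x^0$ optimal and minimizes $\|d-c\|_p$. Ahuja and Orlin [1998] state the problem for general $p$ and solve its network flow versions at the two ends of the range. For $p=1$ with unit weights, each inverse problem reduces to one problem of its own kind. For $p=\infty$, it reduces to a minimum mean cycle problem or to a binary search over minimum cut problems. We ask whether reductions of this sort exist for any other $p$.

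We first review what is known about the intermediate norms. The inverse shortest path problem was introduced under the $L_2$ norm by Burton and Toint [1992]. For finite $p$, the problems studied here are convex cost flow problems or their duals. Scaling algorithms solve such problems to high accuracy in polynomial time (Hochbaum and Shanthikumar [1990]; Ahuja, Hochbaum and Orlin [2003]), and Végh [2016] gives a strongly polynomial algorithm for quadratic costs. Hochbaum [1994] rules out strongly polynomial algorithms for general separable convex objectives in comparison and algebraic tree models, but her bounds do not cover quadratic objectives. Network flows with exponentially large capacities are P-hard (Goldschlager, Shaw and Staples [1982]). With polynomially bounded integer data, however, linear matching and flow problems lie in randomized NC (Karp, Upfal and Wigderson [1986]; Mulmuley, Vazirani and Vazirani [1987]). We know of no earlier P-hardness result for the unit weight inverse problems, for any $p$.

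Our results come from one construction, in which the optimal perturbation of an unweighted network evaluates a circuit of rectified linear gates. The closest earlier construction is that of Scellier and Mishra [2023], who approximate such circuits by electrical networks of resistors, diodes, sources and amplifiers. We borrow two ideas from their work: each signal is carried with both signs, and each layer has little effect on the layer before it. They obtain the second property from conductances that shrink geometrically with depth, which in our setting would mean $p=2$ and weights of exponential range. Our network has unit weights and polynomial size, and it works for every fixed $1<p<\infty$.

For the unconditional bound we make the circuit iterate a tent map, as Telgarsky [2016] does for neural networks. One arc then switches $2^{\Omega(n)}$ times between changed and unchanged as a cost parameter increases. Klimm and Warode [2022] earlier found exponentially many breakpoints in parametric quadratic flows, without the restriction to unit weights. The idea of turning parametric complexity into a parallel lower bound is due to Mulmuley [1999], and the doubling argument for parametric shortest paths goes back to Gusfield [1980].

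Throughout, $n$ is the number of nodes, all weights are 1, and hidden constants may depend on $p$. Table 1 lists the results. Its middle column follows from the reductions of Ahuja and Orlin together with known parallel algorithms.

| Inverse problem | $p=1$ or $p=\infty$ | Every fixed $1<p<\infty$ |
|---|---|---|
| Shortest path | In NC | P-hard for acyclic networks and 0-1 costs (Theorem 1) |
| Minimum cost flow, polynomially bounded data | In randomized NC | P-hard for unit capacities and 0-1 costs (Theorem 1) |
| Assignment, polynomially bounded data | In randomized NC | P-hard for 0-1 costs (Theorem 2) |
| Minimum cut, polynomially bounded data | In randomized NC | P-hard for 0-1 capacities (Theorem 3) |
| Shortest path, in the query model of Section 7 with polynomial size and degree | $O(1)$ rounds | $\Omega(n/\log^2 n)$ rounds (Theorem 5) |

**Table 1.** The two extreme norms compared with all the others.

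The lower bounds concern exact or high-precision solutions. They say nothing about approximations with inverse polynomial relative error.

## 2. PRELIMINARIES

We follow Ahuja, Magnanti and Orlin [1993] for network flows, and Greenlaw, Hoover and Ruzzo [1995] for parallel complexity. NC is the class of problems solvable in polylogarithmic time with polynomially many processors. Hardness refers to logarithmic space reductions. We use the theorem of Goldschlager [1977] that evaluating a Boolean circuit of two-input AND and OR gates on given inputs is P-complete.

A vector $d$ is *inverse feasible* if it makes $x^0$ optimal. For shortest paths we also require that $d$ create no negative cycle, and for minimum cuts that the capacities be nonnegative. The inverse feasible vectors form a closed convex cone, so for $1<p<\infty$ the optimal vector $d^*$ is unique.

The *arc change problem* asks whether $d^*_a\ne c_a$ for a given arc $a$. For $p=2$, the optimality conditions express each of our inverse problems as a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan [1979]). Hence, for $p=2$, the arc change problems that we prove P-hard are P-complete.

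Fix an exponent $r>0$. Let $z^+=\max\{z,0\}$ and $\varphi(z)=(z^+)^r$. With $\rho=\min\{1,r\}$ and $B=1+r2^r$, we have

$$|\varphi(z)-\varphi(z')|\le B|z-z'|^{\rho}\qquad\text{for all } z,z'\le 2. \tag{2.1}$$

This follows from subadditivity when $r\le1$, and from the mean value theorem when $r>1$.

Consider a directed network with arc costs $b$. Node potentials $\pi$ define an *excess* and a *flow* on each arc by

$$e_{ij}=(\pi_i-\pi_j-b_{ij})^+,\qquad y_{ij}=e_{ij}^{\,r}. \tag{2.2}$$

We call $\pi$ an *equilibrium* if $y$ is a circulation. The following lemma is standard in the theory of nonlinear electrical networks (Dennis [1959]; Minty [1960]). We include its short proof.

**Lemma 1.**

*(a) An equilibrium exists. All equilibria have the same flow $y$, which is the unique nonnegative circulation minimizing*
$$F(y)=\sum_a\Big(b_ay_a+\tfrac{r}{r+1}\,y_a^{1+1/r}\Big).$$

*(b) Among all vectors $e'$ such that $b+e'$ has no negative cycle, the equilibrium excess $e$ is the unique minimizer of $\sum_a|e'_a|^{1+r}$.*

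*(c) If $y'$ and $e'$ are the equilibrium flow and excess for other costs $b'$, then $(y-y')\cdot(e-e')\le (y-y')\cdot(b'-b)$.*

**Proof.** The function $F$ is strictly convex and grows superlinearly, so it has a unique minimizer. By the Karush-Kuhn-Tucker conditions, a nonnegative circulation $y$ is this minimizer exactly when some $\pi$ satisfies

$$b_{ij}+y_{ij}^{1/r}\ge\pi_i-\pi_j\quad\text{for every arc, with equality if } y_{ij}>0. \tag{2.3}$$

This restates (2.2), and (a) follows.

By (2.3), the vector $b+e$ has no negative cycle and $(b+e)\cdot y=0$. If $b+e'$ has no negative cycle, then $(b+e')\cdot y\ge0$, and so $y\cdot(e'-e)\ge0$. The objective in (b) is strictly convex and has gradient $(1+r)y$ at $e$. This proves (b).

For (c), add the inequalities $(b+e)\cdot(y'-y)\ge0$ and $(b'+e')\cdot(y-y')\ge0$. ♦

## 3. THE CIRCUIT NETWORK

In this section, we build an unweighted network whose equilibrium evaluates a given circuit.

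A *rectifier circuit* has gates arranged in levels $0,1,\dots,K$, and level 0 consists of a single gate $o$. Each wire $(u,v)$ goes from one level to the next and is either positive or negative. Parallel wires are allowed. At most $\Delta\ge1$ wires meet any gate, counting both entering and leaving wires. For a vector $x$ indexed by the gates, let

$$S_v(x)=\sum\nolimits_{+}x_u-\sum\nolimits_{-}x_u,$$

where the sums run over the positive and the negative wires $(u,v)$ entering $v$. An exact evaluation of the circuit would set $x_o=1$ and $x_v=S_v(x)^+$.

Given a tolerance $0<\eta\le1$, choose an odd integer

$$\ell\ \ge\ \Delta^{1/r}\,(2B\Delta/\eta)^{1/\rho}, \tag{3.1}$$

and put $\theta=\Delta^{1/r}/\ell$. Then $\ell\ge3$, $\theta\le1/2$ and $2B\Delta\theta^\rho\le\eta$. A *link* is a directed path of $\ell$ arcs whose interior nodes are new. The network $G$ is built as follows.

1. Each gate $v$ contributes a path $v^1\to v^2\to v^3\to v^4$. We call $(v^2,v^3)$ the *gate arc* of $v$.
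2. Each positive wire $(u,v)$ contributes a link from $u^2$ to $v^1$ and a link from $v^4$ to $u^3$.
3. Each negative wire $(u,v)$ contributes a link from $v^2$ to $u^3$ and a link from $u^2$ to $v^3$.

All arcs have cost 0, with one exception that is used only in Section 7. We allow one positive wire to be *tolled*, meaning that the middle arc of each of its two links has cost $\lambda\in[0,1]$.

Let $s=o^1$ and $t=o^4$. We obtain $G^+$ from $G$ by adding a *return arc* $(t,s)$ of cost $-1$. Every node of $G^+$ has degree at most $\Delta+2$. From now on, $y$ and $e$ refer to the equilibrium of $G^+$, and $y_v$ and $e_v$ are their values on the gate arc of $v$.

**Property 1.** *The network $G$ is acyclic. Every excess and every flow lies in $[0,1]$. If $\lambda=1$, the tolled links carry no flow.*

**Proof.** List the pairs $v^1,v^2$ by increasing level, and then the pairs $v^3,v^4$ by decreasing level. All gate paths and links go forward in this list, so $G$ is acyclic.

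Thus each directed cycle of $G^+$ is an $s$-$t$ path followed by the return arc, and it costs at least $-1$. An arc with positive flow lies on a cycle of arcs with positive flow. By (2.3), the excesses on this cycle, which are positive, sum to the negative of its cost. Hence each is at most 1, and the cycle contains no arc of cost 1. ♦

**Property 2.** *Some equilibrium satisfies $\pi(v^4)=-\pi(v^1)$ and $\pi(v^3)=-\pi(v^2)$ for every gate $v$.*

**Proof.** Let $\sigma$ exchange $v^1$ with $v^4$ and $v^2$ with $v^3$, and let it exchange the interior nodes of the two links of each wire in reverse order. The map $(i,j)\mapsto(\sigma j,\sigma i)$ permutes the arcs of $G^+$ and preserves their costs. So if $\pi$ is an equilibrium, then $\pi'_i=-\pi_{\sigma i}$ is one as well. By Lemma 1(a), both satisfy (2.3) with the same $y$. Their average also satisfies (2.3), and it has the stated symmetry. ♦

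The symmetry supplies the negative of every potential, which permits subtraction. Nonnegativity of the flow supplies the rectification. The next lemma shows that flows shrink so quickly from level to level that a gate is barely affected by the gates it drives.

**Lemma 2.** *We have $y_o\ge4^{-r}/2$. For a gate $v$ in level $k$, define its value by*
$$x_v=(2\ell)^{rk}\,y_v/y_o,$$
*and let $X_k$ be the largest value in level $k$. Then for every gate $v$ in a level $k\ge1$,*

$$x_v\le S_v(x)^+, \tag{3.2a}$$

*and, unless the tolled wire enters $v$,*

$$x_v\ge S_v(x)^+-\eta X_{k-1}. \tag{3.2b}$$

**Proof.** Take the equilibrium of Property 2. Write $g_v=\pi(v^1)$ and $h_v=\pi(v^2)$, and let $T_k$ be the largest $h_v^+$ in level $k$. Then $y_v=\varphi(2h_v)$, and the flow on $(v^1,v^2)$ is $I_v=\varphi(g_v-h_v)$.

All arcs of a link carry the same flow. Summing (2.3) along a link from $i$ to $j$ shows that this flow is $\ell^{-r}\varphi(\pi_i-\pi_j)$, or $\ell^{-r}\varphi(\pi_i-\pi_j-\lambda)$ if the link is tolled. Conservation at $v^1$ therefore gives, for $v\ne o$,

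$$I_v\le\ell^{-r}\sum\nolimits_+\varphi(h_u-g_v), \tag{3.3}$$

with equality unless the tolled wire enters $v$. Conservation at $v^2$ gives, for every $v$,

$$I_v=y_v+\ell^{-r}\sum\nolimits_-\varphi(h_u+h_v)+\Lambda_v. \tag{3.4}$$

Here $\Lambda_v\ge0$ is the flow that leaves $v^2$ on the links of wires leaving $v$. In particular,

$$h_v>0\quad\text{implies}\quad I_v\ge y_v>0\ \text{ and }\ g_v>h_v. \tag{3.5}$$

*Step 1: the potentials shrink.* Let $v$ lie in level $k\ge1$. If $g_v>0$, then (3.3) and (3.4) give
$$y_v\le I_v\le\Delta\ell^{-r}T_{k-1}^r=(\theta T_{k-1})^r.$$
So both $2h_v$ and $g_v-h_v$ are at most $\theta T_{k-1}$. If $g_v\le0$, then $h_v\le0$ by (3.5). Considering all gates of the level, we obtain

$$2T_k\le\theta T_{k-1}\qquad\text{and}\qquad g_v\le2\theta T_{k-1}. \tag{3.6}$$

In particular, $T_k$ is nonincreasing in $k$.

*Step 2: little flow passes to the next level.* Let $v$ lie in level $k\ge0$, and consider a link that contributes positive flow to $\Lambda_v$. We claim that its last node has potential at least $-T_k$.

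If the wire $(v,w)$ is negative, the last node is $w^3$, and its potential is $-h_w\ge-T_k$. If the wire is positive, the last node is $w^1$. From $w^1$, follow arcs with positive flow until a node of the form $z^3$ is first reached. This must happen, because flow is conserved and $G$ is acyclic. Before that point the walk visits only gates in levels at least $k+1$, and the final arc or link goes back by at most one level. Thus $z$ lies in a level at least $k$. By (2.3), potentials decrease along the walk, so $g_w\ge-h_z\ge-T_k$. This proves the claim.

The first node of the link has potential at most $T_k$. Consequently,

$$\text{each link counted in }\Lambda_v\text{ carries at most }\ell^{-r}(2T_k)^r. \tag{3.7}$$

*Step 3: the gate $o$.* By (3.7), $\Lambda_o\le\theta^ry_o\le y_o$, and so $I_o\le2y_o$. The cycle $o^1o^2o^3o^4o^1$ has cost $-1$, so one of its four arcs has excess at least $1/4$. Each of these arcs carries at most $I_o$. Hence $2y_o\ge I_o\ge4^{-r}$.

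*Step 4: the other gates.* Let $v$ lie in level $k\ge1$, and note that $\varphi(h_u)=2^{-r}y_u$. If $y_v>0$, then $g_v>h_v>0$, and (3.3) and (3.4) give

$$y_v\le\ell^{-r}\Big(\sum\nolimits_+\varphi(h_u)-\sum\nolimits_-\varphi(h_u)\Big)=(2\ell)^{-r}S_v(y).$$

This proves (3.2a).

For (3.2b), write $T=T_{k-1}$. If $T=0$, then $S_v(x)=0$ and there is nothing to prove. Otherwise (3.6) and (2.1), applied after dividing the arguments by $T$, show that each wire entering $v$ satisfies

$$\varphi(h_u-g_v)\ge\varphi(h_u)-2B\theta^\rho T^r,\qquad \varphi(h_u+h_v)\le\varphi(h_u)+2B\theta^\rho T^r.$$

By (3.6) and (3.7), each wire leaving $v$ contributes at most $\ell^{-r}(\theta T)^r\le\ell^{-r}\,2B\theta^\rho T^r$ to $\Lambda_v$. At most $\Delta$ wires meet $v$, and (3.3) holds with equality. Therefore

$$y_v\ \ge\ (2\ell)^{-r}S_v(y)-\ell^{-r}\,2B\Delta\theta^\rho T^r\ \ge\ (2\ell)^{-r}\big(S_v(y)-\eta(2T)^r\big).$$

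Since $(2T)^r$ is the largest $y_u$ in level $k-1$, and $y_v\ge0$, inequality (3.2b) follows. ♦

The error in Lemma 2 is one-sided: if $S_v(x)\le0$, then the gate arc of $v$ carries no flow at all. We now apply the lemma to Boolean circuits.

**Lemma 3.** *Fix $r>0$ and $\delta>0$. Given a monotone Boolean circuit and its inputs, one can construct in logarithmic space a network $G$ as above, with $\Delta=6$ and no toll, together with a gate $z$. If the circuit evaluates to 0, then $y_z=0$. If it evaluates to 1, then $y_z\ge2^{-O(n^\delta)}$.*

**Proof.** We first put the Boolean circuit in layered form. Replace the true inputs by copies of a single source of value 1, and add one more copy of the source as a second output. Use chains of copy gates to reduce every fan-out to at most 2. Give each gate its own layer, following a topological order, and subdivide the wires by copy gates. Finally, copy both outputs to a last layer $J\ge1$. These steps take logarithmic space.

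Let the source be $o$, and replace each later layer by two levels of rectifier gates. A constant 0 becomes a gate with no entering wire, and a copy becomes a chain of two positive wires. AND and OR gates are replaced according to the identities

$$\min\{\alpha,\beta\}=\big(\alpha^+-(\alpha-\beta)^+\big)^+,\qquad \max\{\alpha,\beta\}=\big(\alpha^++(\beta-\alpha)^+\big)^+,$$

which hold for $\alpha,\beta\ge0$. In level $K=2J+1$, add a gate $z$ with two positive wires from the original output and one negative wire from the second output. At most 6 wires meet any gate.

Take $\eta=1/(60J)$ and $\ell=(2K+1)^q$. Here the integer $q$ depends only on $r$ and $\delta$, and is large enough to ensure (3.1) and $\ell\ge K^{2/\delta}$.

Let $E_j$ be the largest difference, over the Boolean gates of layer $j$, between the value $x_v$ and the truth value. Then $E_0=0$. Suppose that $E_j\le1$. The values in layer $j$ are then at most 2, and by (3.2a) so are those in the following intermediate level. By Lemma 2, each gate in the next two levels introduces an error of at most $2\eta$. An AND or OR gate uses three rectifier gates, so its value is within $6\eta$ of the minimum or maximum of its two input values. Neither operation increases the largest error, and a copy adds at most $4\eta$. Hence $E_{j+1}\le E_j+6\eta$, and by induction $E_J\le0.1$.

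If the output is 0, then $S_z(x)\le0.2-0.9<0$, and $y_z=0$ by (3.2a). If the output is 1, then $x_z\ge1.8-1.1-2\eta>1/2$, and so $y_z\ge(2\ell)^{-rK}4^{-r}/4$. Finally, $K\log(2\ell)=O(\ell^\delta)$ and $\ell\le n$. ♦

## 4. THE INVERSE SHORTEST PATH PROBLEM

In this section, we show that the equilibrium of $G^+$ is the solution of an inverse shortest path problem. In that problem we are given an $s$-$t$ path $P^0$, and we must change the arc costs so that $P^0$ becomes a shortest path.

Add to $G$ an arc $(s,t)$ of cost 1, and let $P^0$ consist of this arc alone. The network remains acyclic. For a cost vector $d$, put $e'_a=d_a-c_a$ on the arcs of $G$, and put $e'_{ts}=1-d_{st}$. Then $\|e'\|_p=\|d-c\|_p$.

Under $b+e'$, the cycle of $G^+$ formed by an $s$-$t$ path $P$ and the return arc costs $d(P)-d_{st}$. So $d$ is inverse feasible exactly when $b+e'$ has no negative cycle. Lemma 1(b), with $r=p-1$, now gives

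$$d^*_a=c_a+e_a\ \text{ for each arc } a \text{ of } G,\qquad d^*_{st}=1-e_{ts}. \tag{4.1}$$

**Theorem 1.** *Fix $1<p<\infty$ and $\delta>0$. The arc change problem for the inverse shortest path problem under the $L_p$ norm is P-hard. This holds even if the network is acyclic with degrees at most 8, $P^0$ is a single arc of cost 1, all other costs are 0, and the change is either 0 or at least $2^{-O(n^\delta)}$. The same is true of the inverse minimum cost flow problem with unit capacities.*

**Proof.** Apply Lemma 3 with $r=p-1$. By (4.1), the gate arc of $z$ changes by $e_z=y_z^{1/r}$.

For the last statement, give every arc capacity 1, require one unit of flow from $s$ to $t$, and let $x^0$ be the unit flow on $P^0$. The feasible flows are the convex combinations of $s$-$t$ paths, so the inverse feasible vectors are the same as before. ♦

By Property 1, $d^*\ge0$. The theorem therefore also applies to the formulation of Burton and Toint [1992], in which the new costs must be nonnegative.

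**Corollary 1.** *Assume that NC ≠ P, and fix $1\le p\le\infty$. Given an inverse shortest path problem with integer costs and no negative cycle, and an integer $q$ in unary, consider the task of finding a vector within $2^{-q}$ of an optimal cost vector in every coordinate. This task is in NC if and only if $p=1$ or $p=\infty$.*

**Proof.** For $p=1$, Ahuja and Orlin [1998, Section 3] obtain an optimal vector from the distances from $s$, by subtracting from each arc of $P^0$ its reduced cost. For $p=\infty$, they obtain one from the minimum cycle mean $\mu^*$ of the residual network and potentials under which all reduced costs are at least $\mu^*$ (their Section 7). These potentials are given by shortest path distances after $\mu^*$ is subtracted from every cost. Distances and minimum cycle means can be computed in NC by repeated doubling, as recalled in the proof of Theorem 5.

For any other $p$, a polynomially large $q$ separates the two cases of Theorem 1. ♦

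**Undirected Version**

Number the nodes $1,\dots,n$ in topological order, and add $j-i$ to the cost of each arc $(i,j)$. Every directed $s$-$t$ path gains the same amount $t-s$, so the optimal perturbation stays the same.

Now ignore the directions. This can only shrink the inverse feasible set. A path that uses some arc backwards costs at least $t-s+2$ under $d^*$, while $P^0$ costs at most $t-s+1$. So $d^*$ remains inverse feasible, and hence optimal. The arc change problem is thus also P-hard in undirected networks with costs in $\{1,\dots,n\}$.

**Optimal Value Version**

Delete the gate arc of $z$ from the instance of Theorem 1. If $y_z=0$, the same potentials remain an equilibrium, and the optimal value is unchanged. If $y_z>0$, the restriction of $d^*$ is still inverse feasible, so the minimum of $\|d-c\|_p^p$ falls by at least $e_z^p$. It is therefore P-hard even to compare the optimal values of two instances.

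## 5. THE INVERSE ASSIGNMENT PROBLEM

In this section, we read the same network as an assignment problem. The links were given odd length for this purpose.

Place the nodes $v^2,v^4$ in $N_1$ and the nodes $v^1,v^3$ in $N_2$. Every link runs from $N_1$ to $N_2$ and has an odd number of arcs, so we can place its interior nodes alternately in $N_2$ and $N_1$. Then $G^+$ is bipartite. Its arcs from $N_2$ to $N_1$ are the arcs $(v^1,v^2)$, the arcs $(v^3,v^4)$, and the even-numbered arcs of the links. They form a perfect matching.

Reverse these arcs and call the resulting assignment $M^0$. Give the return arc cost 0 and every other arc cost 1.

**Theorem 2.** *Fix $1<p<\infty$ and $\delta>0$. The arc change problem for the inverse assignment problem under the $L_p$ norm is P-hard. This holds even if degrees are at most 8, one arc has cost 0, all others have cost 1, and the change is either 0 or at least $2^{-O(n^\delta)}$.*

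**Proof.** Take $G$ from Lemma 3 with $r=p-1$. For a cost vector $d$, put $e'=c-d$ on $M^0$ and $e'=d-c$ elsewhere.

The cycles that alternate with respect to $M^0$ correspond to the directed cycles of $G^+$. Each contains the return arc, and has equally many arcs inside and outside $M^0$. Exchanging along such a cycle $W$ therefore changes the $d$-cost of the assignment by $e'(W)-1$, which is the cost of $W$ under $b+e'$.

So $d$ is inverse feasible exactly when $b+e'$ has no negative cycle. By Lemma 1(b), the gate arc of $z$ changes by $e_z=y_z^{1/r}$. ♦

## 6. THE INVERSE MINIMUM CUT PROBLEM

In this section, we perturb capacities so that a given cut becomes a minimum cut. The perturbation will be proportional to the equilibrium flow, and we use the exponent $r=1/(p-1)$. Unlike Ahuja and Orlin, we allow arcs of capacity zero. Their algorithms for $p=1$ and $p=\infty$ apply to such networks as well.

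Give every arc of $G$ capacity 0. Add a new source $s^0$ and an arc $(s^0,s)$ of capacity 1. The sink is $t$, and the prescribed cut has source side $\{s^0\}$.

**Theorem 3.** *Fix $1<p<\infty$ and $\delta>0$. The arc change problem for the inverse minimum cut problem under the $L_p$ norm is P-hard. This holds even if the network is acyclic with degrees at most 8, the capacities are 0 or 1, and the change is either 0 or at least $2^{-O(n^\delta)}$.*

**Proof.** Take $G$ from Lemma 3 with $r=1/(p-1)$, so that $1+1/r=p$. Let $f$ be the unique nonnegative unit $s$-$t$ flow in $G$ that minimizes $\sum_af_a^p$, and let $E$ be this minimum. The path $o^1o^2o^3o^4$ shows that $E\le3$. By homogeneity, $\nu f$ is the unique minimizer among flows of value $\nu$.

A circulation in $G^+$ with flow $\nu$ on the return arc has
$$F=-\nu+\frac1p\Big(\nu^p+\sum_{a\in G}y_a^p\Big).$$
So the equilibrium flow on $G$ is $I_of$, where $0<I_o\le1$.

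By the max-flow min-cut theorem, a vector $d\ge0$ is inverse feasible exactly when $G$, with capacities $d$, admits an $s$-$t$ flow of value $\nu=d_{s^0s}$. Lowering the capacities in $G$ to this flow preserves inverse feasibility and does not increase the objective. Hence $d^*=\nu^*f$ on $G$, where $\nu^*$ minimizes $|1-\nu|^p+E\nu^p$. Differentiating gives

$$\nu^*=\frac1{1+E^r}\ \ge\ \frac1{1+3^r}.$$

The gate arc of $z$ changes by $\nu^*y_z/I_o$, and Lemma 3 completes the proof. ♦

The proof also yields a statement about ordinary flows. For every fixed finite $p>1$, it is P-hard to decide whether the unit $s$-$t$ flow of least $L_p$ norm in an unweighted, uncapacitated acyclic network uses a given arc.

## 7. THE PARAMETRIC INVERSE SHORTEST PATH PROBLEM

In this section, we prove a lower bound that needs no complexity assumption. We first show that the status of one arc can oscillate exponentially often along a line of cost vectors.

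**Theorem 4.** *Fix $1<p<\infty$. For each $k\ge1$ there exist an acyclic network with $\Theta(k)$ nodes and degrees at most 11, an arc $a$, and an integer $C=2^{O(k)}$ with the following property. Let $P^0=(s,t)$ have cost $C$, let two designated arcs have cost $\mu$, and let all other arcs, including $a$, have cost 0. Then there are integers $0\le\mu_0<\mu_1<\dots<\mu_{2^k}\le C$ such that, at $\mu=\mu_i$, we have $d^*_a=0$ for even $i$ and $d^*_a\ge1$ for odd $i$.*

**Proof.** Take $r=p-1$, $\Delta=9$ and $\eta=1/100$, and fix a constant $\ell$ satisfying (3.1). We name the gates by their values, which are functions of the toll $\lambda$.

Level 1 has two gates, $\alpha_0$ and $\beta_0$. Each receives one positive wire from $o$, and the wire entering $\alpha_0$ is tolled. For $j=0,\dots,k-1$, add two levels wired according to the formulas

$$u\leftarrow(2\alpha_j-\beta_j)^+,\qquad v\leftarrow(\beta_j-2\alpha_j)^+,\qquad w\leftarrow\beta_j,$$

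$$\alpha_{j+1}\leftarrow(w-2u-2v)^+,\qquad \beta_{j+1}\leftarrow w.$$

The last gate is $z\leftarrow(2\alpha_k-\beta_k)^+$, and $a$ is its gate arc. At most 9 wires meet any gate.

*Step 1: each stage approximates a tent map.* By Lemma 2, $0.99\le\beta_0\le1$ and $\alpha_0\le1$. Suppose that $\beta_j>0$ and $\alpha_j\le2\beta_j$. Then $u$, $v$ and $w$ are at most $3\beta_j$, and each is within $2\eta\beta_j$ of its formula. The next level introduces further errors of at most $3\eta\beta_j$. Therefore

$$\Big|\alpha_{j+1}-\big(\beta_j-2|2\alpha_j-\beta_j|\big)^+\Big|\le0.13\,\beta_j,\qquad 0.95\,\beta_j\le\beta_{j+1}\le\beta_j. \tag{7.1}$$

Moreover, (3.2a) gives $\alpha_{j+1}\le w\le\beta_j\le2\beta_{j+1}$. So the supposition holds for all $j$ and all $\lambda$.

Let $\zeta_j=\alpha_j/\beta_j$. Call this ratio *low* if it is at most $1/4$, and *high* if it is at least $3/4$. By (7.1), if $\zeta_j$ is low or high, then $\zeta_{j+1}\le0.13/0.95$ is low. If $\zeta_j=1/2$, then $\zeta_{j+1}\ge0.87$ is high.

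*Step 2: continuity.* Apply Lemma 1(c) to two tolls $\lambda$ and $\lambda'$. Every term on its left side is nonnegative, and its right side is at most $2|\lambda-\lambda'|$ by Property 1. Using (2.1), we find that on every arc

$$|y-y'|^{1+1/\rho}\le2B^{1/\rho}\,|\lambda-\lambda'|. \tag{7.2}$$

In particular, each $\zeta_j$ is continuous in $\lambda$.

*Step 3: oscillation.* The ratio $\zeta_0$ is high at $\lambda=0$, where the wire is in effect untolled and (3.2b) applies. It is zero at $\lambda=1$, by Property 1.

Suppose that $\zeta_j$ alternates between low and high at $2^j+1$ increasing values of $\lambda$. Between any two consecutive values there is a point where $\zeta_j=1/2$. By Step 1, $\zeta_{j+1}$ is low at the old points and high at the new ones. By induction, there are $\lambda_0<\dots<\lambda_{2^k}$ such that $\zeta_k$ is low at $\lambda_i$ for even $i$ and high for odd $i$.

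*Step 4: integer costs.* By Lemma 2 and (7.1), the gate arc of $\beta_k$ carries at least $\tau=2^{-O(k)}$ for every $\lambda$. By (7.2), there is a bound $2^{O(k)}$ such that, for all $C$ above it, moving $\lambda$ by at most $1/C$ moves every flow by at most $\tau/100$.

Put $\mu_i=\lfloor C\lambda_i\rfloor$. At $\lambda=\mu_i/C$ we have $\zeta_k\le0.26/0.99<1/2$ for even $i$, and $\zeta_k\ge0.74/1.01>0.7$ for odd $i$. In particular, the $\mu_i$ are strictly increasing.

For even $i$, (3.2a) gives $e_z=0$. For odd $i$, (3.2b) gives $x_z\ge0.38\,\beta_k$, and so $e_z\ge2^{-O(k)}$ with a constant independent of $C$. Choose $C=2^{O(k)}$ large enough that also $Ce_z\ge1$. Multiplying all costs by $C$ multiplies $d^*$ by $C$, and (4.1) completes the proof. ♦

We next define a query model that includes the inverse shortest path algorithms of Ahuja and Orlin. The network and $P^0$ are fixed, and the input is the cost vector $c$. Let $Q\ge2$ and $D\ge1$. A *$(Q,D)$-algorithm* works in rounds. In each round it asks at most $Q$ queries, each of which requests one of the following:

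1. the sign of a polynomial in $c$;
2. a shortest path between two nodes in a network without negative cycles; or
3. a minimum mean cycle in a network.

The networks in the queries are arbitrary directed networks with at most $Q$ nodes and $Q$ arcs, and their arc costs are polynomials in $c$. All polynomials have degree at most $D$ and arbitrary real coefficients. Any optimal path or cycle may be returned.

The queries of each round, and the final decision, may depend in any way on the earlier answers. The algorithm has no other access to $c$. The cost of a returned path is itself a polynomial in $c$, so distances and reduced costs can be used in later queries.

For $p=1$ and $p=\infty$, the reductions recalled in Corollary 1 use $O(1)$ rounds, with $D=1$ and $Q$ polynomial in the size of the network. They express an optimal cost vector as linear forms in $c$, however large the costs are.

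**Theorem 5.** *Fix $1<p<\infty$. Consider the $n$-node network of Theorem 4, with its arc $a$ and its bound $C=2^{O(n)}$. Every $(Q,D)$-algorithm that solves the arc change problem for $a$, for all integer costs in $[0,C]$, needs*
$$\Omega\!\left(\frac{n}{\log Q\,\log(QD)}\right)$$
*rounds in the worst case. If $Q$ and $D$ are polynomial in $n$, it needs $\Omega(n/\log^2n)$ rounds.*

**Proof.** We first answer each round by $O(\log Q)$ *stages*. A stage tests the signs of $Q^{O(1)}$ polynomials of degree at most $D$.

For each network in a query, each pair of nodes and each $j\le Q$, we find a cheapest walk with exactly $j$ arcs, if one exists. The first stage handles $j=1$ by comparing parallel arcs. Suppose that all $j\le2^q$ have been handled. For $2^q<j\le2^{q+1}$, each intermediate node gives one candidate, formed from the chosen walks with $2^q$ and $j-2^q$ arcs. A single stage compares all pairs of candidates, for all these $j$ and all pairs of nodes, and ties are broken by index.

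A last stage compares the chosen walks. For a shortest path query it compares their costs, and for a minimum mean cycle query it compares the mean costs of the closed walks. Ties go to the walk with the fewest arcs, and then by index. The winner is a path or a simple cycle, as required. In the first case, a repeated node would allow us to remove a closed walk of nonnegative cost. In the second, it would split the walk into two shorter closed walks, one of which has no larger mean.

Now restrict the input to the cost vectors of Theorem 4, with $\mu\in\{0,\dots,C\}$. Consider an interval of values of $\mu$ on which all signs tested so far are constant. The polynomials of the next stage are the same throughout this interval. Those that do not vanish identically in $\mu$ have at most $Q^{O(1)}D$ roots in total. So the stage divides the interval into at most $(QD)^{O(1)}$ intervals of constant signs.

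After $R$ rounds there are at most $(QD)^{O(R\log Q)}$ intervals, and the decision is constant on each. By Theorem 4, a correct algorithm needs more than $2^k$ intervals. Since $k=\Theta(n)$, taking logarithms gives the bound. ♦

The same bound applies to an algorithm that approximates $d^*_a$, by a polynomial of degree at most $D$, with additive error less than $1/2$. Indeed, one further sign test separates the two cases of Theorem 4.

For polynomial $Q\ge n^2$ and polynomial $D$, Theorem 5 is tight on these inputs up to a factor $O(\log n)$. There are $O(n)$ costs of $O(n)$ bits each, so $O(n/\log n)$ rounds of sign tests reveal the whole input. For $1<p<\infty$, then, shortest path and minimum mean cycle computations save at most a logarithmic factor over reading the costs digit by digit, whereas for $p=1$ and $p=\infty$ they solve the problem in a constant number of rounds.
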